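# Re-entrant cooperation transitions in evolutionary games on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have long indicated that cooperation on networks does best at an intermediate level of noise. For the Fermi imitation rule, we prove that this optimum can be a re-entrant phase transition. Take a random 3-regular graph with $N$ nodes and any Prisoner's Dilemma close enough to $(T,S)=(1,0)$. At low positive temperature and at high temperature, any positive density of defectors takes over in time $O(\log N)$. In an intermediate window, any positive density of cooperators persists for a time exponential in $N$. For such games, finite groups of cooperators show the same sequence of extinction, survival, and extinction on the Bethe lattice of every degree $k\ge3$. We also locate the low-temperature boundary on random 3-regular graphs for $T>0$ and $S<1$. Cooperation persists from suitable initial densities if $T<\max(1+2S,1+S/2)$. It dies out if $T$ exceeds this value, even where quasi-absorbing states can protect it at zero temperature.

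## I. Introduction

In a well-mixed population playing the Prisoner's Dilemma, imitation of the successful eliminates cooperation. Nowak and May [1] observed that local interactions can change this outcome, because cooperators who sit together support each other. In the standard stochastic version of their model [2], a player copies a neighbor with a probability given by a Fermi function of the payoff difference. Its temperature $\theta$ measures how often the worse strategy is copied.

Szabó, Vukov, and Szolnoki [3,4] studied the role of this temperature numerically on the square lattice and on random 4-regular graphs. The largest temptation that cooperators withstand peaks at intermediate noise and returns to its well-mixed value at both ends (see also [5]). The effect is delicate: on the Bethe lattice, approximations with clusters of 2, 5, and 8 sites all give the wrong low-noise limit [4].

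Khalil, Leyva, Almendral, and Sendiña-Nadal [6] explored the plane of games on random 3-regular graphs and also reported optimal "social temperatures". At $\theta=0$ they described quasi-absorbing states, made of frozen domains with a fluctuating frontier (see also [7]). In their simulations a small temperature destroys some of these states and seems to spare others. Runs of finite length cannot decide whether such observations are phases of the large system or slow transients.

Rigorous work on network reciprocity has mainly treated weak selection [8–10], one-dimensional populations [11,12], and specially designed graphs [13]; Ref. [14] is a recent review. To our knowledge, re-entrance in the temperature has not been proved. The process has no known dual. It is also not monotone, since an added cooperator enriches the defectors next to it.

Here we prove re-entrance and identify its mechanism. A tree of cooperators can grow only if its leaves reproduce, and in the Prisoner's Dilemma this requires noise. At very low temperature, noise can also cut a frozen domain or join two domains. Joining may be far more probable than spontaneous cutting, but the contact that allows it triggers erosion much more often. At high temperature, the benefit of clustering cancels to first order and only the cost remains.

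Section II defines the model, and Sec. III states the results and two tools. Extinction is proved in Sec. IV and survival in Sec. V. Section VI completes the low-temperature boundary for degree three.

## II. Model definition

Players occupy the nodes of a connected $k$-regular graph, $k\ge3$. The graph is either finite with $N$ nodes or the Bethe lattice (the infinite $k$-regular tree). The reward and punishment are $R=1$ and $P=0$. **Throughout, the temptation satisfies $T>0$ and the sucker's payoff satisfies $S<1$.** The Prisoner's Dilemma is $T>1$, $S\le0$.

The state is the finite set $A$ of cooperators. An edge joining a cooperator to a defector is *mixed*, and $b$ is the number of mixed edges. A mixed edge has *type* $(m,n)$ if its cooperator has $m$ cooperating neighbors and its defector has $n$. Thus $0\le m\le k-1$ and $1\le n\le k$. The cooperator's payoff advantage is

$$\Delta(m,n)=m+(k-m)S-nT,$$

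which increases with $m$ and decreases with $n$. The dynamics is as follows.

(i) Each edge rings at rate one.

(ii) When a mixed edge of type $(m,n)$ rings, its defector is *converted* into a cooperator with probability

$$p(m,n)=\frac1{1+e^{-\beta\Delta(m,n)}},\qquad \beta=\frac1{kT\theta}.$$

(iii) Otherwise its cooperator is *deleted*, that is, becomes a defector.

This is the model of Ref. [6] with elementary steps performed at rate $kN$. We write $\mathcal L$ for the generator, so that $\mathcal LF$ is the drift of a function $F$ of the state. The total flip rate is $b$. The *increments* of $F$ are its changes under single flips. Positive constants $c,C$ may change from line to line and never depend on the graph.

With high probability (w.h.p.) as $N\to\infty$, a uniformly random $k$-regular graph has the following properties, where $e(H)$ is the number of edges inside $H$.

- **(G1)** There is $c>0$ such that $b\ge c\min(|A|,N-|A|)$ for all $A$ [15].
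- **(G2)** Given $\gamma>0$, there is $\delta>0$ such that $e(H)\le(1+\gamma)|H|$ whenever $|H|\le\delta N$ [16, Theorem 4.16].
- **(G3)** Given $r$, all but $o(N)$ balls of radius $r$ are trees [17].

## III. Theoretical description

### A. Phases and transitions

Fix $k,T,S,\theta$ and consider the random $k$-regular graph.

*Defection prevails* if for every $\delta>0$ there is $C$ such that the following holds w.h.p. From every state with at least $\delta N$ defectors, full defection is reached by time $C\log N$ with probability at least $1-1/N$.

*Cooperation persists from density $\delta$* if there is $c>0$ such that the following holds w.h.p. From every state with at least $\delta N$ cooperators, with probability at least $1-e^{-cN}$ there are at least $cN$ cooperators at all times up to $e^{cN}$.

The key parameter is the disadvantage of a cooperating leaf,

$$\varepsilon=-\Delta(1,1)=T-1-(k-1)S.$$

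**Theorem 1 (re-entrance).** *For each $k\ge3$ there is $K=K(k)$ with the following property. Suppose that $0<\varepsilon\le(1-S)/K^2$ and $(k-1)T>k-1+S$, and put*

$$I=\left[\frac{K\varepsilon}{T},\ \frac{1-S}{KT}\right].$$

*(a) On the Bethe lattice, a finite nonempty set of cooperators dies out almost surely if $0<\theta\le\varepsilon/(KT)$ or if $\theta$ is sufficiently large. It survives forever with positive probability if $\theta\in I$.*

*(b) Suppose also that $2T>k-1+S$, which is no further restriction when $k=3$. On the random $k$-regular graph, defection prevails for all sufficiently small $\theta>0$ and all sufficiently large $\theta$. For $\theta\in I$, cooperation persists from every positive density.*

Part (a) covers, for every $k$, all Prisoner's Dilemmas near $(1,0)$. These include games with $k=4$ and $S=0$, the setting of Ref. [4]. Part (b) covers the Prisoner's Dilemmas near $(1,0)$ when $k=3$, and an open set of Snowdrift games for every $k$.

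The low-temperature extinction needs no randomness of the graph.

**Theorem 2 (melting).** *Suppose that $T>1+(k-1)S$ and $2T>k-1+S$. For every sufficiently small $\theta>0$ there is $c>0$ such that the following holds on every finite connected $k$-regular graph, from every state $A$. The mean time to consensus is at most $N/c$, and the consensus is cooperative with probability at most $e^{-c(N-|A|)}$. On the random $k$-regular graph, defection prevails.*

For degree three this region is sharp.

**Theorem 3 (low-temperature boundary).** *Let $T^*(S)=\max(1+2S,\,1+S/2)$. On the random 3-regular graph, for fixed $T,S$ and all sufficiently small $\theta>0$:*

*(a) if $T>T^*(S)$, defection prevails;*

*(b) if $T<T^*(S)$, cooperation persists from some density $\delta<1$;*

*(c) if $T\le1+2S$, it persists from every positive density.*

The case $\theta=0$ is different. Let $k=3$ and $T^*(S)<T<2+S$, which is region V of Ref. [6]. Take an induced cycle whose outside neighbors are distinct and pairwise nonadjacent, and let it be the initial set of cooperators. At $\theta=0$ it cooperates forever while its neighbors fluctuate. By Theorem 2, no such quasi-absorbing state gives a persistent phase at small positive temperature.

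### B. Drift functions

**Lemma 1.** *Fix $\theta>0$. Suppose that every finite connected $k$-regular graph carries a function $F$ with increments at most $C$ and*

$$|A|-Cb\le F\le|A|+\frac b{2k},\qquad \mathcal LF\le-cb.\tag{1}$$

*Then the conclusions of Theorem 2 hold at this $\theta$.*

*Proof.* Since $b\le k\min(|A|,N-|A|)$,

$$F\le2|A|,\qquad \tfrac12(N-|A|)\le N-F\le C(N-|A|).$$

We may take $c\le1$. As $\big|\mathcal L|A|\big|\le b$, the process $F-c|A|$ is a supermartingale. It is nonnegative at both consensus states, so $F\ge c|A|$ everywhere. Before consensus $b\ge1$, so the mean consensus time is at most $2N/c$.

For small $\lambda>0$ we have $\mathcal Le^{\lambda F}\le e^{\lambda F}(\lambda\mathcal LF+C\lambda^2b)\le0$. Hence $F$ ever rises by $u$ with probability at most $e^{-\lambda u}$. Taking $u=(N-|A|)/2$ bounds the probability of full cooperation.

Now start from at least $\delta N$ defectors and stop when $F>N-\delta N/4$. Stopping has exponentially small probability. Until then the density of defectors is bounded below, so (G1) gives $\mathcal LF\le-c'F$. The probability of being neither stopped nor extinct at time $t$ is therefore at most $CNe^{-c't}$. ∎

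### C. Comparison of local counts

In this subsection and in its applications, constants may depend on $k,T,S$ but **not on $\theta$**. For nonnegative functions of the state, write $X\preceq Y$ if

$$X\le CY+\mathcal LW$$

for some $W$ with $|W|\le Cb$ and increments at most $C$. Informally, $X$ is bounded by a multiple of $Y$ on time average. Such relations can be chained, added, and multiplied by numbers in $[0,1]$.

A flip is *likely* if some edge produces it with probability at least $1/2$. This does not depend on $\theta$. Every mixed edge offers at least one likely flip.

**Lemma 2.** *For each node $v$, let $P_v$ and $Q_v$ be properties of the state within a bounded distance of $v$. Assume that $Q_v$ implies a mixed edge within a bounded distance of $v$. Assume also that from every state with $P_v$, likely flips within a bounded distance of $v$ can lead to a state with $Q_v$. Then $\#\{v:P_v\}\preceq\#\{v:Q_v\}$.*

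*Proof.* Let $i_v$ be the least number of such flips needed to reach $Q_v$, or $\infty$ if this is impossible. It depends only on a bounded ball. Its finite values are therefore bounded, and it changes at rate at most some constant $\Lambda\ge1$.

Put $\lambda=1/(4\Lambda)$ and $W_v=\lambda^{i_v}$, with $\lambda^\infty=0$. If $1\le i_v<\infty$, then

$$\mathcal LW_v\ge\tfrac12\lambda^{i_v-1}-\Lambda\lambda^{i_v}=\Lambda\lambda^{i_v}\ge c.$$

If $i_v=0$ then $\mathcal LW_v\ge-\Lambda$, and if $i_v=\infty$ then $\mathcal LW_v\ge0$. Moreover, $W_v=0$ unless a mixed edge lies near $v$. Summing over $v$ proves the claim. ∎

## IV. Defection at low and high temperature

### A. Melting of the quasi-absorbing states

We prove Theorem 2, whose hypotheses read $\Delta(1,1)<0$ and $\Delta(k-1,2)<0$. Call a mixed edge *free* if $m\ge2$ and $n=1$. On every other mixed edge, deletion has probability greater than $1/2$. Put

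$$\xi=\max\{p(1,1),p(k-1,2)\},\qquad \eta=1-p(k-1,1),\qquad \zeta=\max\{\xi,\ p(1,2)/\eta\}.$$

Conversion on a nonfree edge has probability at most $\xi$. Deletion on any mixed edge has probability at least $\eta$, and $\eta\ge\frac12\min(1,e^{-\beta\Delta(k-1,1)})$. Since $\Delta(1,2)<0$ and

$$\Delta(1,2)+\Delta(k-1,1)=\Delta(1,1)+\Delta(k-1,2)<0,$$

we have $\zeta\to0$ as $\theta\to0$. Fix an integer $\ell\ge2$ such that $\xi^{\ell-1}\le\eta$ for all small $\theta$.

Let $M_0=A$, and let $M_{j+1}$ consist of the nodes of $M_j$ with at least two neighbors in $M_j$. Equivalently, $M_j$ is the set of midpoints of nonbacktracking walks of length $2j$ in $A$. Put $a_j=|M_j\setminus M_{j+1}|$ and write

$$\mathcal L|M_j|=\Gamma_j^+-\Gamma_j^-,$$

separating the contributions of conversions and deletions. Every node of $A\setminus M_\ell$ is within distance $\ell$ of a defector, so $|A\setminus M_\ell|\le Cb$.

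A component of $A$ is *large* if it meets $M_\ell$, and *small* otherwise. Stripping the leaves of a connected graph with at least three nodes leaves a connected graph to which all the stripped leaves are adjacent. Hence every node of a large component is joined to $M_\ell$ by a path in $A$ of length at most $\ell$. Small components are trees of diameter at most $2\ell$. Both notions are thus local.

We will show that $\Gamma_\ell^-$ dominates $\Gamma_\ell^+$ on time average.

**Step 1: gains.** Let $\mu$ be the total rate of conversions with $n\ge2$. A node converted with $n=1$ can occur only at the ends of a nonbacktracking walk of cooperators. If the edge is free, the converted node can be replaced there by another cooperating neighbor of the converter. So free conversions change no $M_j$ with $j\ge1$.

If instead $n=1$ and $m\le1$, trimming both ends of the walk shows that a node entering $M_j$ was already in $M_{j-1}$. That node is within distance $j$ of the flip. Therefore

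$$\Gamma_j^+\le C(\xi a_{j-1}+\mu),\qquad1\le j\le\ell.\tag{2}$$

**Step 2: pruning.** Let $v\in M_j\setminus M_{j+1}$ with $j<\ell$. For $i=0,\dots,j$ in turn, delete the nodes of the original set $M_i\setminus M_{i+1}$ within distance $j-i$ of $v$. Each has at most one cooperating neighbor when its turn comes, so all these deletions are likely. The last one deletes $v$.

Apply Lemma 2, with $Q_v$ stating that some likely flip near $v$ shrinks $M_j$. At most $C\Gamma_j^-$ nodes have this property, so

$$a_j\preceq\Gamma_j^-.\tag{3}$$

**Step 3: erosion.** For $2\le m\le k-1$, let $h_m$ count the nodes of large components with exactly $m$ cooperating neighbors. Such a node $x$ is *vulnerable* if its deletion is likely. Let $\kappa\le b$ be the number of vulnerable nodes.

Such a node $x$ is *primed* if $x\in M_\ell$, or if the next node $x'$ on some shortest path in $A$ from $x$ to $M_\ell$ has at least three cooperating neighbors. Let $h_m'$ count the primed nodes among those counted by $h_m$. We use two observations.

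(a) Suppose $x$ is not primed. Then $x'$ has exactly two cooperating neighbors, so it has a defecting neighbor $w$. Either $x'$ is vulnerable, or the edge $x'w$ is free and converting $w$ is likely. In the latter case $w$ is not adjacent to $x$. The conversion makes $x$ primed, preserves its $m$, and keeps it vulnerable if it was.

(b) Suppose a primed $x$ is deleted. Either $M_\ell$ shrinks, or $x'$ is vulnerable afterwards. Indeed, $x'$ then remains in a large component, keeps at least two cooperating neighbors, and faces the defector $x$, which has $n\ge2$.

By (a) and (b), likely flips pass vulnerability toward $M_\ell$, one node at a time, until $M_\ell$ shrinks. Lemma 2 gives

$$\kappa\preceq\Gamma_\ell^-.\tag{4}$$

Next put $q_m=1-p(m,1)$. By (a) and Lemma 2, $h_m\preceq\kappa+h_m'$. A node counted by $h_m'$ is deleted at rate at least $q_m$. By (b), this creates a new vulnerable node unless it shrinks $M_\ell$ or occurs next to an existing vulnerable node. Vulnerability is lost at total rate at most $C\kappa$. Hence

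$$\mathcal L\kappa\ge\sum_mq_mh_m'-C(\kappa+\Gamma_\ell^-).$$

Let $\sigma$ be the total deletion rate of the nodes counted by the $h_m$. Since $\sigma\le k\kappa+k\sum_mq_mh_m$, these relations and (4) give

$$\sigma\preceq\Gamma_\ell^-.\tag{5}$$

Finally, let $b'$ count the mixed edges that touch large components. The cooperator of such an edge either lies in $M_\ell$ or is near a cooperator outside $M_\ell$ that is adjacent to $M_\ell$. Pruning the latter as in Step 2 either shrinks $M_\ell$ or gives a node of $M_\ell$ a defecting neighbor. By Lemma 2, $b'\preceq\Gamma_\ell^-+\sum_mh_m$. As $\eta\sum_mh_m\le\sigma$,

$$\eta b'\preceq\Gamma_\ell^-.\tag{6}$$

**Step 4: small components.** Let $s$ be the total size of the small components and $s_0$ the number of isolated cooperators. Deleting leaves reduces a small component to one node, so $s\preceq s_0$. Consider

$$Z=\sum_{Q\text{ small}}\big(1+k|Q\cap M_1|\big).$$

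It satisfies $Z\le Cb$ and has bounded increments. Flips affect it as follows.

- Free conversions leave $Z$ unchanged.
- Other conversions can raise $Z$ only next to a small component. Their total rate there is at most $C\xi s$.
- A deletion in a small component does not raise $Z$, because a split adds at most $k-2$ components and removes a node from $M_1$. Deleting an isolated cooperator lowers $Z$ by one.
- A deletion in a large component can raise $Z$ only if it shrinks $M_\ell$ or has $m\ge2$.

Thus $\mathcal LZ\le-s_0+C(\xi s+\sigma+\Gamma_\ell^-)$, and (5) gives $s\preceq\xi s+\Gamma_\ell^-$. For small $\theta$ the term $\xi s$ can be absorbed on the left, so $s\preceq\Gamma_\ell^-$. With (4), (6), and $b\le b'+ks$, we obtain

$$X:=k(\kappa+s)+\eta b\preceq\Gamma_\ell^-.\tag{7}$$

**Step 5: the drift function.** On an edge with $m,n\ge2$, the cooperator is vulnerable or lies in a small component. Hence

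$$\mu\le k\xi(\kappa+s)+p(1,2)\,b\le\zeta X.\tag{8}$$

For $1\le j<\ell$ we have $\Gamma_j^-\le\Gamma_j^++\Gamma_\ell^--\mathcal L|M_j\setminus M_\ell|$. By (2), (3), (7), and (8), this gives $a_j\preceq\xi a_{j-1}+\Gamma_\ell^-$. Iterating, and using $\xi^{\ell-1}a_0\le\eta b$, we find $a_{\ell-1}\preceq\Gamma_\ell^-$.

Now use (2) with $j=\ell$:

$$\Gamma_\ell^++\zeta\eta b\le C\zeta(a_{\ell-1}+X)\le\zeta\,(C'\Gamma_\ell^-+\mathcal LW).$$

Here $|W|\le Cb$ and $W$ has bounded increments, uniformly in small $\theta$. Put $F=|M_\ell|-\zeta W$. Once $C'\zeta\le1$,

$$\mathcal LF\le-\zeta\eta\,b.$$

Since $\zeta\to0$, the bounds on $F$ in (1) also hold for small $\theta$. Lemma 1 proves Theorem 2. ∎

### B. Low temperature on the Bethe lattice

For a finite group of cooperators on the tree, the second hypothesis of Theorem 2 can be dropped. Appendix A shows that extinction is almost sure whenever $p(1,1)$ is below a constant depending only on $k$. If $0<\theta\le\varepsilon/(KT)$, then $p(1,1)\le e^{-K/k}$, so this applies for large $K$.

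### C. High temperature

Assume $\Delta(1,1)<0$ and $\Delta(k-1,k-1)<0$, as in Theorem 1. We correct $|A|$ by the number of mixed edges, in the spirit of the weak-selection calculations [9,10]. A conversion changes $b$ by $k-2n$, and a deletion changes it by $2m-k$. Summing over mixed edges, as $\beta\to0$,

$$\mathcal L|A|=\frac\beta2\sum\Delta(m,n)+O(\beta^3b),\qquad \mathcal Lb=\sum(m-n)+O(\beta b).$$

With $\omega=\min(T,1-S)$,

$$\begin{aligned}\Delta(m,n)-\omega(m-n)&=kS+m(1-S-\omega)-n(T-\omega)\\&\le\max\{\Delta(1,1),\Delta(k-1,k-1)\}<0.\end{aligned}$$

So $F=|A|-\beta\omega b/2$ satisfies (1) for each sufficiently large $\theta$, and defection prevails by Lemma 1. On the Bethe lattice $b\ge|A|$ and $|A|/2\le F\le|A|$ for large $\theta$. The mean number of cooperators therefore decays exponentially.

## V. Cooperation at intermediate temperatures

In this section we assume only that

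$$p(1,1)\ge\tfrac12-\chi,\qquad p(2,1)\ge1-\chi,\tag{9}$$

for a small $\chi=\chi(k)$. Since $\Delta(2,1)=1-S-\varepsilon$, condition (9) holds for $\theta\in I$ when $K$ is large. If $\varepsilon\le0$, it holds for all small $\theta>0$.

### A. Growth of colonies

Put $d=k-1$. Orient one side of an edge of the Bethe lattice away from that edge, so that each node there has a parent and $d$ children. The *cone* of a node consists of the node and its descendants.

Suppose $v$ cooperates and the cooperators in its cone form a connected set. We call this set a *colony* with *top* $v$. A *seed* is a colony of height one. Distinct seeds have disjoint cones. The next lemma says that a colony outgrows any attack from above.

**Lemma 3.** *There are $\chi>0$ and $\tau<\infty$, depending only on $k$, such that under (9) the following holds. From any state containing a seed, the expected number of seeds in its cone at time $\tau$ is at least $2$.*

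*Proof.* We track a family of colonies, starting with the seed. When a top is deleted, its colony is replaced by the colonies of its cooperating children.

First modify the rule on edges from tracked nodes to their defecting children, all of which have $n=1$. Raise $p(1,1)$ to $\max\{p(1,1),\frac12\}$, and raise $p(m,1)$ to $1$ for $m\ge2$. Now only tops and childless nodes can be deleted, so the tracked sets remain colonies. A top with at least one cooperating child is deleted at rate at most $1+(d-1)/2=(d+1)/2$, whatever happens above it.

For a large constant $J$, put

$$x_j=j^3,\qquad y_j=\tfrac43j^2(j+1)\qquad(0\le j\le J),$$

and keep both sequences constant for $j\ge J$. Consider a tracked node at depth $j$ below its top, with $i$ cooperating children. Give it weight $dx_j$ if $i=0$, and $(d-i)y_j$ otherwise. Let $F$ be the total weight.

Tops have weight zero, and their reproduction only raises $F$. The other events, for $j\ge1$, are these.

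- A childless node gains a child at rate at least $d/2$. This adds $dx_{j+1}+(d-1)y_j-dx_j\ge0$.
- A childless node is deleted at rate at most $d/2$. This costs at most $dx_j-x_{j-1}$. If it was an only child, there is a further cost $(d-1)(y_{j-1}-x_{j-1})$, which we charge to the parent.
- A node with $i\ge1$ gains a child at rate $d-i$. This adds $dx_{j+1}-y_j$.
- Deletion of the top lowers all depths in its colony by one.

Consequently, a childless node at depth $j\ge1$ contributes at least $d\alpha_j$ to the drift, and any other node at that depth contributes at least $(d-i)\alpha_j'$, where

$$\begin{aligned}\alpha_j&=\tfrac d2x_{j+1}+\tfrac{d-1}2y_j-dx_j+\tfrac12x_{j-1}-\tfrac{d+1}2(x_j-x_{j-1}),\\ \alpha_j'&=dx_{j+1}-y_j-\tfrac d2(y_j-x_j)-\tfrac{d+1}2(y_j-y_{j-1}).\end{aligned}\tag{10}$$

Appendix B shows that these numbers are positive. They take finitely many values, so the drift is at least $cF$. The number of tracked nodes is dominated by a Yule process of rate $d$ started from $k$ individuals. This provides integrability, and $\mathbb EF_t\ge ce^{ct}$ follows.

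Call a defecting child of a tracked node other than a top a *slot*. There are at least $cF$ slots. Each becomes the top of a seed after one more unit of time with probability at least $c$. For this, prescribe two successive conversions, and forbid all other rings at the two new nodes and their two nearest ancestors. So for some $\tau$ the expected number of seeds inside tracked colonies is at least $3$.

Couple the true and modified processes until they first differ. By the Yule bound, they differ before $\tau$ with probability at most $C\chi$, and the number of tracked seeds has bounded second moment. By the Cauchy–Schwarz inequality, the true expectation is at least $3-C\sqrt\chi\ge2$. ∎

### B. From the tree to random networks

We grow colonies in many disjoint empty cones. The same strategy is used for the contact process in Refs. [18,19]. Here the uniformity of Lemma 3 in the outside state replaces monotonicity.

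**Lemma 4.** *Fix $\theta>0$ satisfying (9). There are $t,r,c,C$ such that, on any $k$-regular graph,*

$$\Pr\big(|A_t|<2|A|\big)\le Ce^{-c|A|}$$

*for every initial state $A$ with the following two properties.*

*(i) The $r$-ball is a tree around all but at most $|A|/(4k)$ nodes of $A$.*

*(ii) $e(H)\le|H|+|A|/4$ whenever $|H|\le k^{r+1}|A|$.*

*Proof.* On the Bethe lattice, let $x$ be a cooperator with a neighbor $y$ whose cone, directed away from $x$, contains only defectors. At time one, $y$ is the top of a seed with probability bounded below. Iterating Lemma 3 gives a time $t$ at which the cone contains at least $18$ cooperators on average, uniformly in the outside state.

Influence travels along chains of successive rings at nearby edges. The expected number of chains of $i$ rings in $[0,t]$ that start or end at a given node is at most $(Ct)^i/i!$. We can therefore choose $r_0$ so that the part of the cone within distance $r_0$ of $x$ contributes at least $17$.

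Next choose $r$ so large that, except with probability $k^{-r_0-1}$, all influence on this part stays strictly inside the $r$-ball of $x$. Let $X_{xy}$ count the cooperators of this part at time $t$ on that event, and let it be zero otherwise. Then $X_{xy}$ is bounded, depends only on the $r$-ball, and has mean at least $16$. It can be defined in any graph where this ball is a tree and the cone is empty of cooperators inside the ball.

Call a directed edge $(x,y)$ with $x\in A$ *blocked* if it starts a nonbacktracking walk of length at most $2r$ that ends in $A$. Let $H$ consist of $A$ and the nodes of all these walks. Then $|H|\le k^{r+1}|A|$, and each node of $H\setminus A$ has at least two neighbors in $H$. By (ii), the number of blocked edges is at most

$$\sum_{x\in A}\deg_Hx\le2e(H)-2(|H|-|A|)\le\tfrac52|A|.$$

By (i), at least $|A|/4$ unblocked edges start at the center of a tree ball. Their cones, cut at distance $r$, contain no cooperator. These cones are also disjoint, since two walks to a common node would combine into a blocking walk.

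Summing over these edges gives $|A_t|\ge\sum X_{xy}$, and the sum has mean at least $4|A|$. The variables split into a bounded number of independent families, so Hoeffding's inequality finishes the proof. ∎

On the Bethe lattice every finite set satisfies (i) and (ii). A large set therefore doubles forever with positive probability. Any nonempty set becomes large with positive probability, so it too can survive.

On the random graph, (G2) and (G3) give $\delta_0>0$ such that, for each fixed $\delta'>0$, Lemma 4 applies w.h.p. to all $A$ with $\delta'N\le|A|\le\delta_0N$. From any state, a given cooperator sees no ring during $[0,t]$ with probability $e^{-kt}$. Put $\nu=e^{-kt}/2$. By the same concentration bound, at least $\nu|A|$ cooperators remain throughout $[0,t]$, except with probability $Ce^{-c|A|}$.

Start from density at least $\delta$ and put $\delta'=\min(\delta,\nu\delta_0)$. The density then stays at least $\delta'$ at multiples of $t$, and at least $\nu\delta'$ in between, with failure probability at most $Ce^{-cN}$ per period. A union bound proves persistence.

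Together with Sec. IV, this proves Theorem 1. It also proves Theorem 3(c). ∎

## VI. The low-temperature boundary for degree three

Theorem 3(a) is Theorem 2 for $k=3$. Given (c), it remains to prove (b) for the Stag Hunt games with $1+2S<T<1+S/2$. We show that a small density of defectors stays small.

### A. A supermartingale for the defectors

Let $B$ be the set of defectors. A *gap* is a cooperator with at least two defecting neighbors. For a defector, let $j$ count its defecting neighbors and $g$ its gap neighbors. It is *isolated* if $j=0$ and a *leaf* if $j=1$. A *dimer* is a component of $B$ with two nodes.

As $\theta\to0$, gaps lose on all their mixed edges, while other cooperators win against all nonisolated defectors. Let $\mathcal L_0$ be the generator in which these outcomes are certain and $p(2,3)$ is unchanged. Define

$$\Phi=2|B|-e(B)+\tfrac13\#\{\text{edges of type }(2,3)\}.$$

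Then $|B|/2\le\Phi\le3|B|$, and $\mathcal L\Phi\le\mathcal L_0\Phi+o(1)|B|$ as $\theta\to0$.

Deletions create no edge of type $(2,3)$. Deleting a gap does not raise $\Phi$, and lowers it by at least $(3-g)/3$ if the winner is isolated. When an isolated defector deletes a non-gap, $\Phi$ rises by at most $g/3$.

Converting a defector $y$ changes $2|B|-e(B)$ by $j(y)-2$. It creates at most the following edges of type $(2,3)$: one for each gap adjacent to $y$, a further $2-g(z)$ for each adjacent leaf $z$, and one more if $y$ belongs to a dimer. When $j(y)=2$, conversion requires $g(y)=0$ and has rate one; in that case we charge the term $(2-g(z))/3$ to $z$.

The contributions to $\mathcal L_0\Phi$ are then bounded above as follows.

| Object | Contribution |
|---|---|
| Isolated defector | $(3-g)\left[\frac g3-2p(2,3)\right]-\frac{g(3-g)}3=-2(3-g)\,p(2,3)$ |
| Dimer with values $g,g'$ | $\frac{(2-g)(g-g')+(2-g')(g'-g)}3=-\frac{(g-g')^2}3$ |
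| Leaf not in a dimer | $(2-g)\left(\frac g3-1\right)+\frac{2-g}3=-\frac{(2-g)^2}3$ |
| Any other defector | $0$ |

Call the following objects *sinks*: leaves not in a dimer with $g\le1$; dimers with $g\ne g'$; and, if $p(2,3)\ge\frac12$, isolated defectors with $g\le2$. If $Y$ is the number of sinks, then

$$\mathcal L\Phi\le-Y/3+o(1)|B|.\tag{11}$$

### B. Abundance of sinks

A defector is *open* if it has a cooperating neighbor that is not a gap. It is *active* if it is open with $j\le1$, or if it is one of two adjacent open defectors with $j=2$.

Consider an active defector, away from short cycles. Likely flips produce a sink near it, as follows.

1. Suppose it is isolated with $g\in\{1,2\}$. Delete one of its gaps. It becomes a leaf with $g\le1$ that is not in a dimer.
2. Suppose it is isolated with $g=0$ and is not a sink. Then it can delete any neighbor. The resulting dimer is a sink unless $g=g'=0$, in which case converting the original node moves the defector one step. Walking toward the nearest other defector produces a sink.
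3. Suppose it is a leaf and neither it nor its component is a sink. Then it lies in a dimer with $g=g'\le1$. Converting it leads to case 1 or 2.
4. Suppose it has $j=2$. Convert its open partner. It becomes a leaf with $g=1$, and case 3 applies.

Fix a large even $r$. All these flips occur within distance $r+3$, unless the defector lies in a component of size at most two that is farther than $r$ from all other components. Such components have disjoint $r/2$-neighborhoods, so they contain at most $4N/r$ nodes.

Next we count active defectors. Let $n_a$ be their number, and let $n_c$ be the number of defectors that are not open. Every remaining defector has $j=2$ and is adjacent to one of these. Hence $|B|\le4(n_a+n_c)$.

Let $H$ consist of $B$ and the gaps, so that $|H|\le3|B|$. Inside $H$, defectors that are not open have degree three, and only active defectors can have degree below two. Thus

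$$2e(H)-2|H|\ge n_c-2n_a\ge|B|/4-3n_a.$$

By (G2), there is $\delta_1>0$ such that the left side is at most $|B|/8$ whenever $|B|\le\delta_1N$. Then $n_a\ge|B|/24$.

Consider the window $\delta_1N/100\le|B|\le\delta_1N$. For large fixed $r$, using (G3), at least $|B|/48$ defectors can produce a sink within a bounded distance. Lemma 2 gives $|B|\le CY+\mathcal LW$ in the window, with $|W|\le C|B|$ and bounded increments.

Put $\Psi=\Phi-aW$ for a small constant $a>0$. By (11), for small $\theta$ and throughout the window,

$$|B|/4\le\Psi\le4|B|,\qquad\mathcal L\Psi\le-a|B|/2.$$

To cross the window upward, $\Psi$ must rise from at most $\delta_1N/20$ to at least $\delta_1N/5$. The exponential supermartingale used in Lemma 1 bounds the success probability of each attempt by $e^{-cN}$. The expected number of attempts up to time $e^{cN/2}$ is at most $kNe^{cN/2}$. Cooperation therefore persists from density $1-\delta_1/100$, which completes the proof of Theorem 3. ∎

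## VII. Conclusion

For Prisoner's Dilemmas near $(1,0)$ on random 3-regular graphs, raising the temperature changes the lifetime of cooperation from at most logarithmic to exponential in $N$, and then back. On the Bethe lattice of any degree, survival of a finite group is re-entrant as well, and it first becomes possible at a temperature of order $\varepsilon$. For degree three, the boundary of persistence at small positive temperature is $T=\max(1+2S,1+S/2)$, although frozen cooperators can exist up to $T=2+S$ at $\theta=0$.

Several questions remain open. We have not shown that there are exactly two critical temperatures, nor determined the order of the transitions. For $k\ge4$, our low-temperature extinction result near $(1,0)$ concerns finite groups on the tree, and not positive densities on the random graph. In the Stag Hunt region of Sec. VI, we prove persistence from high densities but do not decide what happens from the half-and-half initial state used in Ref. [6].

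## Appendix A: Extinction on the Bethe lattice

Root the tree at any node, and let $|v|$ be the level of $v$. Put $\lambda=1/(2k)$. Set $w(v)=1$ if $v$ has a cooperating descendant at distance at least two. Otherwise set $w(v)=1-\lambda^i$, where $i$ is the number of cooperating children of $v$. Define

$$F=\sum_v2^{|v|}w(v).$$

Deletions do not raise $F$, and a conversion of a parent by its child does not change it. Assume $p(1,1)\le\frac12$.

Suppose $0<w(v)<1$. A cooperating child of $v$ then has $m\le1$ and is deleted at rate at least one. This lowers $w(v)$ by $(1-\lambda)\lambda^{i-1}$. The node $v$ converts children at rate at most $k$. Each conversion raises $w(v)$ by $(1-\lambda)\lambda^i$ and changes no other weight. The net contribution of $v$ to the drift is at most $-c2^{|v|}$.

Let $u_j$ count the nodes at level $j$ with $w>0$. A node with $w=1$ has a child with $w>0$, so at least $u_j-u_{j+1}$ nodes at level $j$ have $0<w<1$. Moreover,

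$$\sum_j2^j(u_j-u_{j+1})\ge\tfrac12\sum_j2^ju_j\ge F/2.$$

The only other increases of $F$ come from a cooperator $x$ with $w(x)=0$ converting a child. Such an $x$ has $m\le1$, so the rate is at most $kp(1,1)$. Only the weights of $x$ and its parent change, so the increase is at most $2^{|x|+1}$. Since $\sum_{x\in A}2^{|x|}\le1+4kF$,

$$\mathcal LF\le-cF+Cp(1,1)(F+1),$$

with constants depending only on $k$.

If $p(1,1)$ is small enough, it follows that $\sup_t\mathbb EF_t<\infty$. The sublevel sets of $F$ are finite. By Fatou's lemma, the process almost surely visits some state at infinitely many integer times. Each visit is followed by extinction within one unit of time with a fixed positive probability. Extinction is therefore almost sure. ∎

## Appendix B: Positivity of the colony drift

For $d=2$ and $1\le j<J$, substitution in (10) gives

$$\alpha_j=\frac j6\big[(j-7)^2+5\big]-1>0,\qquad \alpha_j'=\frac j3\big[(j-4)^2+8\big]+2>0.$$

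Both expressions in (10) are affine in $d$, with slopes

$$\tfrac12(x_{j+1}+x_{j-1}+y_j-3x_j),\qquad x_{j+1}+\tfrac12x_j-y_j+\tfrac12y_{j-1}.$$

For $j<J$, the first slope is nonnegative because $j^3$ is convex and $y_j\ge x_j$. The second is nonnegative because $(j+1)^3+\frac12j^3\ge y_j$. This settles $j<J$ for all $d\ge2$.

For $j\ge J$, each $x$ in (10) equals $J^3+O(J^2)$ and each $y$ equals $\frac43J^3+O(J^2)$. Hence

$$\alpha_j=\frac{d-1}6J^3+O(J^2),\qquad\alpha_j'=\frac{5d-8}6J^3+O(J^2),$$

and both are positive for large $J=J(k)$. ∎
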